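# Almost Everywhere Differentiability in Discounted Reach-Avoid Games: A Theorem for Planar Semialgebraic Games and a Polynomial Counterexample in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controlled invariant sets of infinite-horizon differential games are the zero level sets of discounted value functions. Xue, Wang, Zhan, Fränzle and Feng state that for every discount rate $\gamma>0$ these functions are locally Lipschitz, and hence satisfy their Hamilton-Jacobi equations classically almost everywhere. In general, Lipschitz continuity requires $\gamma\ge L$, where $L$ is the Lipschitz constant of the dynamics. We study how far the almost everywhere statement survives below this threshold. For planar games with semialgebraic dynamics, input sets and constraint set, it holds for every $\gamma>0$. In dimension three it fails. For each $\epsilon\in(0,1)$ we construct a polynomial, input-affine game with polytopic input sets and a ball as constraint set. Its invariant set has positive volume and empty interior, and for $\gamma\le(1-\epsilon)L$ the value function is differentiable at no point of that set. A second example shows that semialgebraicity cannot be dropped in the plane.

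**Keywords:** Differential Games; Hamilton-Jacobi Equation; Invariant Sets; Semialgebraic Geometry

## I. Introduction

Safety of a controlled system under disturbances is naturally posed as a differential game [1]. The ego player tries to keep the state in a constraint set, and the other player tries to drive it out. Hamilton-Jacobi reachability describes the winning states by a level set of a value function [2]. Controllers and residual tests use the gradient of this function, so it matters where the gradient exists.

For the infinite horizon, Xue et al. [3] characterize the lower and upper robust controlled invariant sets $\mathcal R^\pm$ as the zero sets of discounted values $V^\pm$. A related formulation appears in [4]. Lemma 3 of [3] asserts that $V^\pm$ is locally Lipschitz for every $\gamma>0$, and Corollary 2 deduces that the equation holds classically almost everywhere. The lemma needs a restriction on $\gamma$. For $\dot x=x$ on $[-1,1]$, the value vanishes at $0$ and is at least $c|x|^\gamma$ nearby. This loss of regularity is classical [5], and recent works obtain Lipschitz values by taking the discount rate larger than $L$ [6], [7]. Such examples are singular on a null set, so they do not decide the corollary. Invariant sets with positive measure and no interior are familiar in uncontrolled dynamics, from Bowen's $C^1$ horseshoe [8] to riddled basins [9]. In the plane there is a qualitative theory of generic control systems [10]. To the best of our knowledge, neither line of work determines in which dimensions the corollary holds for all polynomial games.

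In this paper we show that it holds in dimensions one and two and in no higher dimension. For planar semialgebraic games it is true for every $\gamma>0$, with no convexity, controllability, genericity or Isaacs assumption (Theorem 2). The proof shows that the complement of $\mathcal R^\pm$ consists of finitely many chains of pieces along which the value decreases. In dimension three, the equation of a polynomial game can fail to hold classically at every point of an invariant set of positive volume (Theorem 3). This can happen with $\gamma/L$ arbitrarily close to one. So the sufficient condition $\gamma\ge L$ cannot be relaxed by any constant factor, even for this weaker conclusion.

The three-dimensional example uses a self-similar subset of the line with positive measure and empty interior. Such sets, asked for by Peres and Solomyak, were recently obtained in [11] from the maps $(x+k)/m$ with $m\in\{3^s,4^s\}$ and $1\le k\le m-2$. Their existence is not a contribution of this paper. We need a variant with $m\in\{N,2N\}$, whose common factor produces rapid escape, and we prove it in full.

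Section II formulates the game. Section III proves the planar theorem. Section IV gives the two counterexamples, and Section V concludes.

## II. Differential Game Formulation

We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$. The dynamics are
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in U,\quad d\in D, \tag{1}$$
where $U$ and $D$ are compact subsets of Euclidean spaces. The constraint set $\mathcal X=\{h\le0\}$ is compact, and $h$ is bounded and Lipschitz. The map $f$ is continuous, bounded by $M_f>0$, and $L$-Lipschitz in $x$.

As in [3, Remark 1], unbounded dynamics are first modified away from $\mathcal X$. For polynomial $f$ we fix a closed ball $B$ containing $\mathcal X$ in its interior, and evaluate $f$ at the point of $B$ nearest to $x$. Then $L$ is the Lipschitz constant of $f$ on $B$.

Let $\mathcal U,\mathcal D$ be the sets of measurable inputs and $\phi_x^{u,d}$ the trajectory from $x$. A map between input sets is non-anticipative if inputs that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. The non-anticipative maps $\mathcal D\to\mathcal U$ form the set $\Gamma$, and those $\mathcal U\to\mathcal D$ form the set $\Delta$.

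**Definition 1** ([3]). A state is in $\mathcal R^-$ if, for all $\epsilon>0$ and $T\ge0$, some $\alpha\in\Gamma$ keeps $h\le\epsilon$ on $[0,T]$ against every $d\in\mathcal D$. It is in $\mathcal R^+$ if, for all $\epsilon>0$, $T\ge0$ and $\beta\in\Delta$, some $u\in\mathcal U$ does so against $\beta$.

With $J(x,u,d)=\sup_{t\ge0}e^{-\gamma t}h(\phi_x^{u,d}(t))$, the value functions are
$$V^-(x)=\inf_{\alpha\in\Gamma}\sup_{d\in\mathcal D}J(x,\alpha(d),d),\qquad V^+(x)=\sup_{\beta\in\Delta}\inf_{u\in\mathcal U}J(x,u,\beta(u)).$$
They are non-negative. Their equations are
$$\min\{\gamma V-H^\pm(x,\nabla V),\ V-h\}=0, \tag{2}$$
where $H^-(x,p)=\max_d\min_u p\cdot f$ and $H^+(x,p)=\min_u\max_d p\cdot f$. Both Hamiltonians are continuous, and positively homogeneous in $p$. Viscosity solutions may be tested with $C^1$ functions [5].

**Proposition 1** ([3, Lemma 2, Theorems 1 and 2]; see also [4]). We have $\mathcal R^\pm=\{V^\pm=0\}\subseteq\mathcal X$. Whenever $V^\pm$ is Lipschitz, it is the unique bounded Lipschitz viscosity solution of (2).

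We use this result only in the Lipschitz case. The next lemma reduces every discount rate to that case.

**Lemma 1.** Let $q\ge\max\{1,L/\gamma\}$. Then $(V^\pm)^q$ is the value function for the data $(q\gamma,h_+^q)$, and it is Lipschitz. Consequently:

1. $V^\pm$ is determined by $\gamma$, $h$ and $H^\pm$.
2. $V^\pm$ is locally Lipschitz outside $\mathcal R^\pm$.
3. Equation (2) holds classically wherever $V^\pm$ is differentiable.

*Proof.* Since $h$ is bounded, $J\ge0$ and $J^q=\sup_t e^{-q\gamma t}h_+^q(\phi_x^{u,d}(t))$. This identifies $(V^\pm)^q$. Trajectories with equal inputs separate by at most the factor $e^{Lt}\le e^{q\gamma t}$. Hence $J^q$ is Lipschitz in $x$, uniformly in the inputs, and so is $(V^\pm)^q$.

For item 1, compare two games by taking $q$ large enough for both and applying Proposition 1. Item 2 follows by taking roots. Item 3 follows outside $\mathcal R^\pm$ from the equation for $(V^\pm)^q$ and homogeneity. On $\mathcal R^\pm$ we have $h\le0$, and the gradient vanishes if it exists. ∎

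Thus (2) holds classically almost everywhere exactly when $V^\pm$ is differentiable at almost every point of $\mathcal R^\pm$.

**Definition 2.** The game is *semialgebraic* if $\mathcal X$, $U$, $D$ and the graph of $f$ are semialgebraic sets.

The modification outside $B$ preserves this property. By the Tarski-Seidenberg theorem, the Hamiltonians of such a game are semialgebraic.

## III. Structure of $\mathcal R^\pm$ in the Plane

In this section the game is semialgebraic and $n=2$. We fix either sign and write $V,H,\mathcal R$, and $\Omega=\mathbb R^2\setminus\mathcal R$. In Lemmas 2–5 we assume $\gamma\ge L$, so that $V$ is a Lipschitz viscosity solution of (2). The theorems then remove this assumption.

We begin with three consequences of (2). The first is a form of Cardaliaguet's normal condition [12].

**Lemma 2.** Let $g$ be $C^1$ near $x$.

1. If $x\in\mathcal R$ is a local maximum of $g$ on $\mathcal R$, then $H(x,\nabla g(x))\le0$.
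2. If $x\in\mathcal X\cap\Omega$ is a local maximum of $V-g$, then $\gamma V(x)\le H(x,\nabla g(x))$. In particular, no point of $\mathcal X\cap\Omega$ is a local maximum of $V$.
3. Let $x\in\mathcal X\cap\Omega$, $g(x)=0$ and $\nabla g(x)\ne0$. If $x$ is a local maximum of $V$ on $\{g\le0\}$, then $H(x,\nabla g(x))>0$. If it is a local maximum on $\{g=0\}$, then $H(x,\nabla g(x))>0$ or $H(x,-\nabla g(x))>0$.

*Proof.* 1. Let $y_k$ minimize $kV(y)-g(y)+\|y-x\|^2$ on a small closed ball about $x$. Then
$$kV(y_k)+\|y_k-x\|^2\le g(y_k)-g(x).$$
Every limit point of $(y_k)$ lies in $\mathcal R$, and therefore equals $x$. Hence $kV(y_k)\to0$. The supersolution inequality gives
$$H(y_k,\nabla g(y_k)-2(y_k-x))\le\gamma kV(y_k),$$
and we let $k\to\infty$.

2\. This is the subsolution inequality at a point where $V>h$.

3\. Let $y_k$ maximize $V(y)-\|y-x\|^2-k\,g(y)_+^2$ on a small closed ball on which $V>h$. As above, $y_k\to x$. The gradient of the test function at $y_k$ is $2(y_k-x)+\mu_k\nabla g(y_k)$ with $\mu_k\ge0$. Its norm is at most the Lipschitz constant of $V$, so a subsequence of $(\mu_k)$ converges to some $\mu\ge0$. The subsolution inequality gives $0<\gamma V(x)\le H(x,\mu\nabla g(x))$, and homogeneity proves the first claim. For the second, use the penalty $kg^2$. Then $\mu$ may have either sign. ∎

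Fix a line $\ell$ and a closed square $Q$ containing $\mathcal X$ in its interior. Let
$$P=\{(x,\nu)\in Q\times S^1: H(x,\nu)>0\}.$$
Hardt's theorem [13, Theorem 9.3.2] partitions $Q$ into finitely many semialgebraic sets $F$ over which $P$ is *trivial*. This means that a homeomorphism of $F\times S^1$ preserving the first coordinate carries $P\cap(F\times S^1)$ to a product $F\times P_0$.

Take a semialgebraic triangulation of $Q$ compatible with this partition, with $\mathcal X$ and with $\ell\cap Q$ [13, Theorem 9.2.1]. Insert finitely many extra vertices on its edges, without adding edges inside the triangles. We can then assume the following for the open edges and open faces.

- Each edge is a smooth arc. For each of its two unit normal fields $\nu$, the inequality $H(x,\nu(x))>0$ holds everywhere or nowhere on it.
- Each face lies in $\mathcal X$ or is disjoint from $\mathcal X$, and $P$ is trivial over it.

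Topological statements about a face can be checked in the simplicial model, where the face is an open triangle.

**Definition 3.** A *gap* is a connected component of $e\cap\Omega$, where $e$ is an edge. A *channel* is a connected component of $F\cap\Omega$, where $F$ is a face. It is *inner* if $F\subseteq\mathcal X$. An edge $e$ of $F$ is an *entrance* of $F$ if $H(x,\nu(x))>0$ on $e$ for the normal pointing into $F$.

Every point of $Q\cap\Omega$ has a neighborhood in $\Omega$ that meets each face in a connected or empty set. So the channels form a locally finite family in $\Omega$. Moreover, each gap on an edge of $F$ lies in the closure of exactly one channel of $F$, and misses the closures of the others. We say that the gap *borders* this channel.

The next lemma is the key step. It uses Kamke's theorem [14]: on every relatively compact open subset of a simply connected planar domain, a smooth nonsingular foliation of that domain has a $C^1$ first integral without critical points.

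**Lemma 3.** If $e$ is an entrance of $F$, then each channel of $F$ is bordered by at most one gap of $e$.

*Proof.* Suppose two gaps of $e$ border a channel $W$. Join them by a simple arc $\sigma$ that lies in $W$ except for its endpoints. Together with a subarc $e_0$ of $e$, it bounds a closed disc $K\subseteq F\cup e_0$. The compact set $K\cap\mathcal R$ misses $\sigma$. It is nonempty, because $e_0$ joins different gaps.

Let $s$ be the signed distance to $e$, positive on the side of $F$. We first construct a smooth field $\nu$ near $K$ such that $H(x,\nu(x))>0$, with $\nu=\nabla s$ near $e_0$.

Take a thin closed tubular rectangle $T$ containing $e_0$ in its interior, on which $H(x,\nabla s)>0$. The set $T\cap F$ is simply connected and closed in $F$. In the trivialization over $F$, the field $\nabla s$ maps $T\cap F$ into one component of the open set $P_0$. This component is an open arc or the circle. In both cases it is covered by $\mathbb R$, so the map lifts to a real function. Tietze's theorem extends that function to $F$. We obtain a continuous field with $H>0$ on $F\cup\operatorname{int}T$. Since the inequality is strict, we can smooth the field near $K$ without changing it near $e_0$.

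Apply Kamke's theorem to the foliation orthogonal to $\nu$, on an open disc containing $K$. After a change of sign if necessary, it gives a function $g$ near $K$ with $\nabla g=\mu\nu$ and $\mu>0$.

Let $x$ maximize $g$ on $K\cap\mathcal R$. If $x\in F$, then $x$ is interior to $K$. If $x\in e_0$, then near $x$ we have $K=\{s\ge0\}$, and $g$ is an increasing function of $s$. In both cases $x$ is a local maximum of $g$ on all of $\mathcal R$. Since $H(x,\nabla g(x))>0$, this contradicts Lemma 2(1). ∎

For an inner channel $W$, let $m(W)=\max_{\overline W}V>0$ and fix a maximizer $y(W)$, called its *peak*. By Lemma 2(2), the peak is a vertex or lies in a gap. In the latter case, the channel on the other side of that gap is the *parent* of $W$, and $W$ is its *child*.

**Lemma 4.** Let $W'$ be the parent of $W$, and let $e$ be the edge containing $y(W)$.

1. The edge $e$ is an entrance of the face of $W'$, and $W$ is the only child of $W'$ with its peak on $e$.
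2. If $W'$ is inner, then $m(W')>m(W)$ and $y(W')\notin e$.

Moreover, all but finitely many inner channels belong to finitely many *chains*. A chain is a finite or infinite sequence $W_1,W_2,\dots$ of inner channels in which $W_i$ is the parent of $W_{i+1}$, each peak lies on an edge, and each $W_i$ is bordered by gaps of at most two edges.

*Proof.* Near $y(W)$, the set $\overline W$ is one closed side of $e$. So $e$ is an entrance of the opposite face, by Lemma 2(3). By Lemma 3, only one gap $I$ of $e$ borders $W'$. This proves item 1.

The set $\overline W\cup\overline{W'}$ is a neighborhood of $y(W)$, so Lemma 2(2) gives $m(W')>m(W)$. Since $I\subseteq\overline W$, the peak of $W'$ is not in $I$, and hence not on $e$. This proves item 2.

Call an inner channel *exceptional* if its peak is a vertex, if its parent is not inner, or if it is bordered by gaps of three different edges. There are finitely many channels of each kind.

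- For the first kind, use local finiteness at the vertices in $\Omega$.
- For the second, a face disjoint from $\mathcal X$ is a single channel. It has finitely many children by item 1.
- For the third, join the three edges by a tripod inside the channel. The tripod cuts the face into three regions, each adjacent to only two of these edges. So a given face and triple of edges admit at most one such channel.

By items 1 and 2, a non-exceptional inner channel has at most one child. For each $c>0$, only finitely many inner channels have $m(W)\ge c$, because their closures meet the compact set $\mathcal X\cap\{V\ge c\}\subseteq\Omega$. Following parents therefore leads to an exceptional channel in finitely many steps. Thus the non-exceptional inner channels form chains that start at children of exceptional channels. There are finitely many such children. ∎

Away from the vertices, the increase in Lemma 4(2) is by a definite factor.

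**Lemma 5.** Let $\Sigma\subseteq\operatorname{int}\mathcal X$ be a compact subarc of an edge $e$. There is $\kappa>1$ such that $m(W')\ge\kappa\,m(W)$ whenever $y(W)\in\Sigma$ and $W'$ is the parent of $W$.

*Proof.* Both faces adjacent to $e$ lie in $\mathcal X$. Choose $\rho>0$ so that the closed $2\rho$-neighborhood of $\Sigma$ is covered by $e$ and these two faces. By Lemma 2(2), there is $y'\in\overline{W'}$ within distance $\rho$ of $y(W)$ with $V(y')>m(W)$.

Put $c=\gamma m(W)/(2\rho M_f)$. Let $x$ maximize $V(x)-c\|x-y'\|^2$ over $\overline{W'}\cap\{\|x-y'\|\le\rho\}$. Then $V(x)>m(W)$, so $x\notin\mathcal R$. Also $x\notin e$, because the only gap of $e$ that borders $W'$ lies in $\overline W$. Hence $x$ belongs to the open set $W'$.

If $\|x-y'\|<\rho$, Lemma 2(2) gives $\gamma V(x)\le2c\rho M_f=\gamma m(W)$, a contradiction. So $\|x-y'\|=\rho$ and $m(W')\ge m(W)+c\rho^2$. We can take $\kappa=1+\gamma\rho/(2M_f)$. ∎

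We now bound the value on the intervals that $\mathcal R^\pm$ leaves on a line.

**Theorem 1.** Consider a planar semialgebraic game and any $\gamma>0$. Every line $\ell$ contains a finite set $S_\ell$ with the following property. If $\Sigma\subseteq(\ell\cap\operatorname{int}\mathcal X)\setminus S_\ell$ is a compact segment, then the components of $\Sigma\setminus\mathcal R^\pm$ can be listed as $I_1,I_2,\dots$ so that
$$\sup_{I_k}V^\pm\le Ce^{-ck} \tag{3}$$
for some constants $C,c>0$.

*Proof.* The statement is unchanged if $V$ is replaced by a power of $V$. By Lemma 1 we may assume $\gamma\ge L$. Let $S_\ell$ be the set of vertices on $\ell$. Then $\Sigma$ lies in one edge $e$. Apart from at most two components at the ends of $\Sigma$, we need only consider gaps $I\subseteq\Sigma$ with both endpoints in $\mathcal R$.

If such a gap exists, $V$ has a positive maximum on it. By Lemma 2(3), $e$ is then an entrance of an adjacent face $F$. Let $W_I$ be the channel of $F$ bordered by $I$. The map $I\mapsto W_I$ is injective by Lemma 3, and $\sup_IV\le m(W_I)$.

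Suppose that $W_I=W_i$ lies in a chain and is neither its first nor its last member. By Lemma 4(2), the peaks $y(W_i)$ and $y(W_{i+1})$ lie on different edges. These are the only two edges with gaps bordering $W_i$. So one of the two peaks lies on $e$, and hence in $I$. Lemmas 4 and 5 give
$$m(W_{i-1})\ge\kappa\,m(W_{i+1}).$$
Let $i_1<i_2<\cdots$ be the positions of the channels $W_I$ in this chain. It follows that $m(W_{i_{k+2}})\le m(W_{i_k})/\kappa$. Interleaving the finitely many chains, and adding the finitely many remaining components, proves (3). ∎

To pass from lines to the plane we use the rectangle argument of Gehring and Lehto [15].

**Theorem 2.** Consider a planar semialgebraic game, any $\gamma>0$ and any $\eta\in(0,1)$. For almost every $x\in\mathcal R^\pm$,
$$V^\pm(y)\le\exp(-\|y-x\|^{-\eta})$$
for all $y\ne x$ sufficiently close to $x$. In particular, $V^\pm$ is differentiable almost everywhere, and (2) holds classically almost everywhere in $\mathbb R^2$.

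*Proof.* Choose $\eta<\eta_1<\eta_2<1$. Put $\omega(r)=\exp(-r^{-\eta_1})$ and $\omega(0)=0$. Let $\Sigma$ be as in Theorem 1.

Since $\sum_k k^{-1/\eta_2}<\infty$, the Borel-Cantelli lemma applies to neighborhoods of the endpoints of the $I_k$. Thus almost every $x\in\Sigma\cap\mathcal R$ satisfies $\operatorname{dist}(x,I_k)\ge k^{-1/\eta_2}$ for all large $k$, and is not an endpoint of $\Sigma$ or of any $I_k$. If $y\in\ell\cap\Omega$ is close to such an $x$, then $y\in I_k$ with $k\ge\|y-x\|^{-\eta_2}$. By (3), $V(y)\le\omega(\|y-x\|)$ for all $y\in\ell$ close enough to $x$.

Let $E_j$ be the closed set of $x\in\mathcal R$ such that $V(y)\le\omega(\|y-x\|)$ whenever $y-x$ is horizontal or vertical and $\|y-x\|\le1/j$. The boundary of the semialgebraic set $\mathcal X$ is null. By Fubini's theorem, $\bigcup_jE_j$ has full measure in $\mathcal R$. So it suffices to treat a density point $x\in\operatorname{int}\mathcal X$ of some $E_j$.

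For small $r$, the set $E_j$ meets each of the four rectangles
$$x\pm\big((r,2r)\times(-r,r)\big),\qquad x\pm\big((-r,r)\times(r,2r)\big).$$
Draw vertical lines through points of $E_j$ in the first two, and horizontal lines through points of $E_j$ in the other two. These lines bound a rectangle in $\mathcal X$ that contains the disc of radius $r$ about $x$. On its boundary $V\le\omega(3r)$.

Lemma 2(2), applied to a power of $V$, excludes a positive interior maximum. Hence $V\le\omega(3r)$ on the whole rectangle. For small $r$ this is at most $\exp(-r^{-\eta})$. The last assertion follows from Lemma 1. ∎

**Remark 1.** Theorem 2 covers the Moore-Greitzer example of [3]. It also gives almost everywhere differentiability for $n=1$, after adding a constant coordinate constrained to an interval.

## IV. Examples

We now show that both the dimension and the semialgebraicity in Theorem 2 are needed. The first example rests on the following variant of the construction in [11]. Its proof is a multiscale argument of the standard sparse-obstacle type (compare [16]). For an odd integer $N$, let
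$$\mathcal S=\{(m,k)\in\mathbb Z^2: m\in\{N,2N\},\ 1\le k\le m-2\}.$$

**Lemma 6.** For every sufficiently large odd $N$, there is a set $C_N\subseteq(0,1)$ of positive measure with the following property. For each $\zeta_0\in C_N$ there are pairs $(m_t,k_t)\in\mathcal S$ such that the sequence $\zeta_{t+1}=m_t\zeta_t-k_t$ stays in $[0,1]$.

*Proof.* Choose $\zeta$ uniformly in $(0,1)$. For a site $v=(t,j)\in\mathbb Z_{\ge0}^2$, put $M(v)=N^t2^j$. Distances between sites are taken in the maximum norm. Let
$$G=2+\lceil12\log_2N\rceil,\qquad l_0=1,\qquad l_{k+1}=2^{k+6}Gl_k.$$
Define random sets of sites by
$$\mathcal B_0=\{v:\operatorname{dist}(M(v)\zeta,\mathbb Z)\le1/N\},$$
$$\mathcal B_{k+1}=\{v\in\mathcal B_k:\ Gl_k<|v-w|\le l_{k+1}\text{ for some }w\in\mathcal B_k\}.$$

**1. Probability estimate.** Let $p_k=\sup_v\mathbb P(v\in\mathcal B_k)$, so that $p_0=2/N$. The event $v\in\mathcal B_k$ depends only on which sites within distance $2l_k$ of $v$ lie in $\mathcal B_0$. Let $v_*$ be the coordinatewise smallest site within that distance. The event has the form $M(v_*)\zeta\in A_v$, where $A_v\subseteq\mathbb R/\mathbb Z$ has at most
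$$2\sum_{0\le t,j\le4l_k}N^t2^j\le6(2N)^{4l_k}\le N^{5l_k}$$
boundary points. So the Fourier coefficient of its indicator at $\xi\ne0$ is at most $N^{5l_k}/(2\pi|\xi|)$ in modulus.

Let $|v-w|>Gl_k$, and write $M(v_*)/M(w_*)=a/b$ in lowest terms. Since $N$ is odd,
$$ab\ge2^{|v_*-w_*|}\ge2^{(G-2)l_k}\ge N^{12l_k}.$$
By Parseval's identity, only the frequency pairs $(b\xi,-a\xi)$ with $\xi\ne0$ contribute to the covariance of the two events. This covariance is therefore at most $N^{10l_k}/(ab)\le N^{-2l_k}$. Summing over $w$ gives
$$p_{k+1}\le9l_{k+1}^2\big(p_k^2+N^{-2l_k}\big). \tag{4}$$

Put $\varepsilon_k=N^{-(3/2)^k/8}$. We have $\log l_{k+1}=O((k+1)^2\log\log N)$. So for large $N$ and all $k$,
$$p_0\le\varepsilon_0^6,\qquad18l_{k+1}^2\le\varepsilon_k^{-3},\qquad N^{-2l_k}\le\varepsilon_k^{12}.$$
Since $\varepsilon_k^9=\varepsilon_{k+1}^6$, induction in (4) gives $p_k\le\varepsilon_k^6$.

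Let $C_N$ be the event that, for every $k$, no site of $\mathcal B_k$ is within distance $l_{k+1}$ of the origin. Its complement has probability at most $\sum_k\varepsilon_k^3$, which is less than $1$ for large $N$.

**2. A path avoiding $\mathcal B_0$.** Fix $\zeta\in C_N$ and an integer $K$. For $k=K,\dots,0$ we construct a piecewise linear function $\varphi_k$ on $[0,l_K]$ such that
$$\varphi_k(0)=0,\qquad|\varphi_k'-\tfrac12|\le2^{-k-1},\qquad|\varphi_k(t)-j|\ge l_k\ \text{ for }(t,j)\in\mathcal B_k,\ t\le l_K. \tag{5}$$
The function $\varphi_K(t)=t/2$ satisfies (5), by the definition of $C_N$.

Given $\varphi_{k+1}$, let $\mathcal Z$ consist of the sites $(t,j)\in\mathcal B_k$ with $t\le l_K$ and $|\varphi_{k+1}(t)-j|<l_{k+1}/4$. None of them lies in $\mathcal B_{k+1}$. So $\mathcal Z$ splits into clusters of diameter at most $Gl_k$. These are more than $l_{k+1}$ from each other and from the origin. Since $\varphi_{k+1}$ is $1$-Lipschitz, their projections to the $t$-axis are more than $l_{k+1}/2$ from each other and from $0$.

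Consider a cluster with a site at vertical distance less than $l_k$ from the graph of $\varphi_{k+1}$. All its sites are at vertical distance less than $3Gl_k$. Add to $\varphi_{k+1}$ a trapezoid of height $4Gl_k$ over the $t$-range of this cluster, with ramps of length $l_{k+1}/4$. Doing this for each such cluster defines $\varphi_k$.

The trapezoids have disjoint supports, vanish at $0$, and have slopes at most $2^{-k-2}$ in modulus. The treated clusters are now at vertical distance at least $Gl_k$, and the other clusters are unaffected. The remaining sites of $\mathcal B_k$ with $t\le l_K$ are at vertical distance at least $l_{k+1}/4-4Gl_k\ge l_k$. This proves (5).

The integers $j_t=\lfloor\varphi_0(t)\rfloor$ start at $0$, have increments in $\{0,1\}$, and satisfy $(t,j_t)\notin\mathcal B_0$. Since $K$ is arbitrary, König's lemma gives an infinite sequence with these properties.

Let $\zeta_t$ be the fractional part of $M(t,j_t)\zeta$. Then $\zeta_t\in(1/N,1-1/N)$. The pairs $m_t=N2^{j_{t+1}-j_t}$ and $k_t=\lfloor m_t\zeta_t\rfloor$ belong to $\mathcal S$, and $\zeta_{t+1}=m_t\zeta_t-k_t$. ∎

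**Example 1 (a polynomial game in dimension three).** Let $\mathcal X$ and $B$ be the balls of radii $3$ and $4$ about the origin of $\mathbb R^3$. Let $N$ be as in Lemma 6, and put $\lambda=(\log N)/(2\pi)$. Write $(x_1,x_2)=r(\cos\theta,\sin\theta)$. For polynomials $A,E,\Pi$ and a number $\delta>0$ chosen below, define
$$f_0=(-x_2,\ x_1,\ \lambda x_3),\qquad f_1=(x_1,\ x_2,\ 0),$$
$$f_2=\big(0,\ 0,\ A(r^2)x_3+\delta E(r^2)\big),\qquad f_3=\big(0,\ 0,\ \delta\Pi(r^2)\big).$$
With $\chi=1+x_2^2$, the game is
$$\dot x=f_0+(\chi u_1-x_2u_2+\chi d_5)f_1+\big(\chi(u_3+d_3)+x_2(u_4+d_4)\big)f_2+(\chi d_1+x_2d_2+\chi u_5)f_3. \tag{6}$$
Its input sets are $U=D=\mathsf P\times\mathsf T\times[-1,1]\subseteq\mathbb R^5$, where
$$\mathsf P=\operatorname{conv}\{\pm(1,0),\pm(1,1)\},\qquad\mathsf T=\operatorname{conv}\{(-1,0),(1,0),(1,1)\}.$$

*An equivalent game.* For $s=\pm x_2$ we have $\chi+s>0$. So the map $(v_1,v_2)\mapsto\chi v_1+sv_2$ sends $\mathsf P$ onto $[-\chi-s_+,\chi+s_+]$ and $\mathsf T$ onto $[-\chi,\chi+s_+]$. The two players enter (6) separately, and therefore
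$$H^-=H^+=p\cdot f_0-(-x_2)_+|p\cdot f_1|+(x_2)_+\,p\cdot f_2+(x_2)_+|p\cdot f_3|.$$
This is also the Hamiltonian of the game
$$\dot x=f_0+(-x_2)_+\,uf_1+(x_2)_+(f_2+df_3),\qquad u,d\in[-1,1]. \tag{7}$$
By Lemma 1, the lower and upper values of (6) and (7) are one function $V$, with zero set $\mathcal R$. We analyze (7).

Put $z=x_3/\delta$ and $\zeta=z+\frac12$. Put also $a(r)=rA(r^2)$, $b(r)=rE(r^2)$ and $w(r)=r\Pi(r^2)$. Inside $B$, system (7) becomes
$$\dot\theta=1,\qquad\dot r=r^2(-\sin\theta)_+u,\qquad\dot z=\lambda z+(\sin\theta)_+\big(a(r)z+b(r)+w(r)d\big). \tag{8}$$
On the axis $r=0$, the initial angle is arbitrary. The ego player selects a radius in each lower half-turn, and that radius is frozen during the next upper half-turn.

*Choice of the coefficients.* Assign distinct radii $r_\sigma$ to the pairs $\sigma=(m,k)\in\mathcal S$. Take them in $[1,\frac54]$ if $m=N$, and in $[\frac74,2]$ if $m=2N$.

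Fix a smooth function $A_0$ on $[0,16]$, independent of $N$, such that $rA_0(r^2)$ equals $0$ on the first interval and $\frac12\log2$ on the second. Polynomial approximation followed by an interpolation correction gives a polynomial $A$ with $\|A-A_0\|_{C^1[0,16]}\le1$ and $A(r_\sigma^2)=A_0(r_\sigma^2)$ for all $\sigma$. Take $N$ so large that $|a|\le\lambda/2$ on $[0,4]$.

For a fixed radius $\hat r$, consider
$$\dot z=\lambda z+(\sin\theta)_+\big(a(\hat r)z+b(\hat r)\big) \tag{9}$$
over one turn $\theta\in[0,2\pi]$. For $\hat r=r_\sigma$, the resulting affine map has slope $e^{2\pi\lambda+2a(r_\sigma)}=m$. Its constant term is a positive multiple of $b(r_\sigma)$. Choose $E$ by interpolation so that this map is $\zeta\mapsto m\zeta-k$ for every $\sigma=(m,k)$.

For $\hat r=0$ the map is $\zeta\mapsto N\zeta-(N-1)/2$, which also corresponds to a pair in $\mathcal S$. We call $0$ and the radii $r_\sigma$ the *lanes*.

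Choose $z_*\ge1$ with $|b|\le\lambda z_*/4$ on $[0,4]$. Then
$$\frac{d}{dt}|z|\ge\frac\lambda4|z|\qquad\text{whenever }|z|\ge z_*\text{ and }(\sin\theta)_+w(r)d=0. \tag{10}$$
Let $\Pi(s)=\Lambda\prod_\sigma(s-r_\sigma^2)$. The zeros of $w$ in $[0,4]$ are exactly the lanes, and they are simple. So for large $\Lambda$,
$$|w(r)|\ge|a(r)-a(\hat r)|\,z_*+|b(r)-b(\hat r)|\qquad(0\le r\le4), \tag{11}$$
where $\hat r$ is the lane nearest to $r$, with ties broken downward. Finally choose $\delta\le1/z_*$ so small that $\delta E$ and $\delta\Pi$ have $C^1[0,16]$ norm at most $1$.

On a lane the other player has no influence. Off the lanes, (11) lets that player impose the dynamics of the nearest lane. These two facts give the next two lemmas.

**Lemma 7.** The set $\mathcal R$ has positive volume.

*Proof.* Take an initial state with
$$r\in[1,2],\qquad\theta\in(\pi,\tfrac{3\pi}2),\qquad e^{\lambda(2\pi-\theta)}z+\tfrac12\in C_N.$$
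These states form a set of positive volume.

We have $\frac d{dt}(1/r)=-(-\sin\theta)_+u$. The integral of $(-\sin\theta)_+$ is at least $1$ over the rest of the first lower half-turn, and equals $2$ over each later one. So during each of them, a constant control moves $r$ monotonically to any prescribed point of $[1,2]$.

At $\theta=2\pi$ we have $\zeta\in C_N$. Choose the successive lanes as in Lemma 6. The resulting solution of (8) does not depend on $d$, and it has $|z|\le\frac12$ at the end of every turn. By (10), $|z|<z_*$ at all times. Hence $\|x\|\le\sqrt5<3$ forever, and the initial state has value $0$. ∎

**Lemma 8.** For each $\gamma>0$ there is $c>0$ such that, for every $x\in\mathcal X$ and every integer $i\ge1$, some point $y$ satisfies
$$\|y-x\|\le N^{-i},\qquad V(y)\ge cN^{-i\gamma/\lambda}.$$

*Proof.* We define a strategy for the other player. Until $|z|\ge z_*$ or the state reaches $\partial B$, choose $d$ on upper half-turns so that $z$ obeys (9) for the nearest lane $\hat r$. This is possible by (11). Put $d=0$ when $w(r)=0$, and at all other times. Since $r$ is constant on each upper half-turn, this defines a non-anticipative strategy.

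Take the initial angle in $[0,2\pi)$. Under (9), the value of $\zeta$ at $\theta=2\pi$ is an affine function of its initial value, with slope at least $1$. This function does not depend on $u$. So we can change $x_3$ by at most $\delta N^{-i}$ to obtain a state $y$ for which this value lies in $N^{-i}\mathbb Z$.

As long as the first phase of the strategy lasts, each further turn applies a map $\zeta\mapsto m\zeta-k$ with $(m,k)\in\mathcal S$. Since $N$ divides $m$, the number $\zeta$ is an integer after $i$ turns, whatever the ego player does.

For an integer $\zeta\le0$ we have $m\zeta-k\le\zeta-1$. For an integer $\zeta\ge1$ we have $m\zeta-k\ge\zeta+1$. Thus $|z|$ then grows by at least $1$ per turn, and the first phase ends by time $2\pi(i+z_*+2)$. By (10), the state reaches $\partial B$ by time $2\pi i+T_0$, where $T_0$ is independent of $x$, $i$ and $u$. Therefore
$$V(y)=V^+(y)\ge e^{-\gamma(2\pi i+T_0)}\min_{\partial B}h=cN^{-i\gamma/\lambda}.\qquad∎$$

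**Theorem 3.** For every $\epsilon\in(0,1)$ there is a game in $\mathbb R^3$ whose dynamics are polynomial in the state and affine in the inputs, whose input sets are polytopes, and whose constraint set is a ball, with the following properties. They hold for every bounded Lipschitz $h$ defining that ball.

1. The Isaacs condition $H^-=H^+$ holds, and $\mathcal R^-=\mathcal R^+$ has positive volume and empty interior.
2. If $0<\gamma\le(1-\epsilon)L$, then at every $x\in\mathcal R^\pm$,
$$\limsup_{y\to x}\frac{V^\pm(y)-V^\pm(x)}{\|y-x\|}=+\infty.$$
In particular, (2) holds classically at no point of $\mathcal R^\pm$.

*Proof.* Use Example 1. Lemma 7 gives positive volume, and Lemma 8 gives empty interior.

On $B$, the terms of (6) other than $f_0$ have Lipschitz constants bounded independently of $N$, by the choice of $A$ and $\delta$. So $L\le\lambda+C$ for an absolute constant $C$. Take $N$ so large that $(1-\epsilon)(\lambda+C)<\lambda$. Then $\gamma<\lambda$. At $x\in\mathcal R$ we have $V(x)=0$, and Lemma 8 gives difference quotients of at least $cN^{i(1-\gamma/\lambda)}\to\infty$. ∎

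**Remark 2.** Adding constant coordinates gives the same result in every dimension $n\ge3$. In Lemma 7, restrict the new coordinates to the unit ball. The rest of the proof is unchanged.

**Example 2 (a planar game with a non-semialgebraic input set).** Let $\varepsilon_j=2^{-j}/(10j^2)$. Obtain a compact set $C$ by removing from $[0,1]$, for each $j\ge1$, the open $\varepsilon_j$-neighborhood of $2^{-j}\mathbb Z$. Its measure is at least $1-\pi^2/30>0$. Consider
$$\dot x_1=x_1(1+x_1)d+x_2^2-2x_2u_1+u_2,\qquad\dot x_2=0,$$
with $D=[-1,1]$ and the convex compact set $U=\operatorname{conv}\{(s,s^2):s\in C\}$. Let $\mathcal X=[-1,1]\times[0,1]$, and let $B$ be the disc of radius $3$ about the origin. The inputs enter separately, so $V^-=V^+$.

The minimum of $x_2^2-2x_2u_1+u_2$ over $U$ is $\operatorname{dist}(x_2,C)^2$. If $x_2\in C$, the control $u=(x_2,x_2^2)$ keeps the interval $-1\le x_1\le0$ invariant. Hence $[-1,0]\times C\subseteq\mathcal R^\pm$.

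Take $x$ in this set. Move its second coordinate by at most $2^{-j}$ to a point of $2^{-j}\mathbb Z\cap[0,1]$, and call the result $y_j$. From $y_j$, let the other player use $d=-1$ until $x_1=0$, and $d=1$ afterwards. Then $x_1$ reaches $2$ within time
$$\int_{-1}^2\frac{ds}{|s|(1+s)+\varepsilon_j^2}=6\log(1/\varepsilon_j)+O(1).$$
So $V^\pm(y_j)\ge c\,\varepsilon_j^{6\gamma}$. If $\gamma<1/6$, then $2^jV^\pm(y_j)\to\infty$. The value is then differentiable at no point of $[-1,0]\times C$, a set of positive area.

## V. Conclusion and Future Work

We have determined the dimensions in which the almost everywhere statement of [3] holds for all semialgebraic games and all discount rates. It holds in dimensions one and two, although Lipschitz continuity can fail there. From dimension three on, it fails for polynomial input-affine games satisfying the Isaacs condition, and no assumption $\gamma\ge(1-\epsilon)L$ restores it.

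Two questions remain. Theorem 2 does not decide whether the boundary of $\mathcal R^\pm$ can have positive area in a planar semialgebraic game. Example 1 uses both players, and we do not know whether one player suffices for a polynomial counterexample in dimension three with polytopic inputs.
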